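# Stabilizing Traveling Salesman Games via Cost Adjustment: The Tradeoff with Subsidization

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unbalanced cooperative game can be stabilized by a subsidy or by adjusting its cost coefficients. We study how much of the first instrument the second can replace in the symmetric traveling salesman game, where edge costs are positive, every vertex except the depot is a player, and coalitions travel along closed walks. An authority multiplies each edge cost by a factor in $[1,\gamma]$, chooses the tour, and subsidizes a fraction of the adjusted total cost. Over all networks, the worst-case fraction needed is $1/(2\gamma)+O(\gamma^{-3/2})$. Eliminating the subsidy for $n$ players requires $\gamma=\Theta(n)$ in the worst case. The same construction shows that the classical $4/3$ example for the subtour relaxation is asymptotically the hardest instance to repair as $\gamma$ grows. For metric games, where every direct trip can be repriced, the worst-case fraction is $O(\gamma^{-2}\log^3 n)$, and it is $\Omega(\gamma^{-2})$ already for polynomially many points in the plane. The worst-case factor that makes the core of a metric game nonempty lies between $\Omega((n/\log n)^{1/6})$ and $O(n^{1/3})$. All upper bounds are attained in polynomial time.

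**Keywords:** cooperative game • cost adjustment • subsidization • inverse optimization • traveling salesman game • integrality gap

## 1. Introduction

When the core of a cost sharing game is empty, every allocation of the total cost gives some coalition a reason to leave. An outside authority can prevent this by paying part of the bill. Liu et al. (2024) introduced another instrument, *cost adjustment*, in which the authority changes the cost coefficients until the core is nonempty. They compute optimal adjustments for matching and facility location games, and find small adjustments sufficient in their experiments. Their first two directions for future research are to treat other games, beginning with the traveling salesman (TS) game, and to understand the tradeoff between adjustment and the older instruments.

Behind both directions lies a question about the power of the instrument. Can a bounded change of prices stabilize a TS game of any size? If not, how much subsidy can it save? We show that the answer to the first question is no, even in the Euclidean plane. We answer the second with the sharp leading constant on general networks, and up to a logarithmic factor for metric games.

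### 1.1. A Motivating Example

Join the depot to a second hub by three paths, each made of three edges of cost 1, and by a direct edge of cost $1/2$. The seven vertices other than the depot are the players. The optimal tour uses every edge once and costs $9.5$. Any two of the paths form a cycle of cost 6, and the three such cycles together visit each player at least twice. Hence a stable allocation collects at most 9.

No positive costs make this tour stable, because the same three cycles show that nobody will pay for the direct edge. However, let the authority raise the middle edge of one path from 1 to 2. A new optimal tour avoids that edge and costs 10. Charge 2 to each inner vertex of the adjusted path and $1.5$ to the other four inner vertices. On each path, the charges of any set of inner vertices are at most the cost of visiting them, so this allocation is in the core.

The example shows that the authority should be allowed to choose the tour. We allow this throughout.

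### 1.2. Cost Adjustment and the Traveling Salesman Problem

TS games were studied by Tamir (1989) and Potters et al. (1992). Their core can be empty even for points in the plane (Faigle et al. 1998). Dual solutions of the subtour relaxation give stable allocations (Faigle et al. 1998, Caprara and Letchford 2010). The $3/2$ bound of Wolsey (1980) on its integrality gap therefore limits the subsidy to one third of the cost. Karlin et al. (2022) improved that bound slightly, and Gupta et al. (2026) obtained $89/64$ for networks with unit costs. The gap is conjectured to be $4/3$. These results all keep the costs fixed.

Bachrach et al. (2018) bound subsidies in general games, and Liu et al. (2018) trade subsidies against penalties. Chandrasekaran et al. (2019) stabilize matching games by raising edge weights. García-Segador et al. (2026) seek the closest balanced game by changing coalition values directly.

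Multiplicative perturbations of costs were studied by Bilu and Linial (2012). Makarychev and Makarychev (2020) seek solutions that are optimal after some such perturbation. The closest result for tours is that of Angelidakis (2018): the subtour relaxation is exact on metric instances whose optimal tour survives *every* perturbation by a factor of 1.8. We make no such assumption and ask what the *best* perturbation achieves.

### 1.3. Cost Adjustment vs. Subsidization

Table 1 summarizes our bounds. The subsidy rate is the subsidized fraction of the adjusted total cost, and $C$ is an absolute constant.

**Table 1.** Worst-Case Bounds for Games with at Most $n$ Players

| | General networks | Metric games |
|---|---|---|
| Rate sufficient with factor $\gamma$ | $1/(2\gamma)+O(\gamma^{-3/2})$ | also $O(\gamma^{-2}\log^3 n)$ |
| Rate necessary with factor $\gamma$ | $1/(2\gamma+2)-o(1)$ as $n\to\infty$ | $\Omega(\gamma^{-2})$ if $n\ge C\gamma^6\log 2\gamma$ |
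| Factor sufficient for no subsidy | $n$ | $O(n^{1/3})$ |
| Factor necessary for no subsidy | $\Omega(n)$ | $\Omega((n/\log n)^{1/6})$ |

The two instruments thus complement each other. Used alone, the subsidy may have to be a constant fraction of the cost, and the adjustment factor may have to grow polynomially. Used together, a factor of about $1/(2\varepsilon)$ brings the subsidy rate down to $\varepsilon$ for any number of players.

### 1.4. Contributions, Results, and Organization

First, we determine the asymptotic tradeoff on general networks (Theorem 1). The argument also determines how far repricing can reduce the integrality gap of the subtour relaxation (Corollary 1).

Second, we show that repricing direct trips gives a quadratic improvement, up to logarithms, and that a factor $O(n^{1/3})$ gives a nonempty core (Theorem 2). The proof introduces a certificate of stability that moves the cost of a long edge to players farther along the tour.

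Third, we prove a lower bound in the plane (Theorem 3). It applies to all adjustments, tours, and stable allocations, whether or not they come from a relaxation.

Section 2 formulates the problem. Sections 3 and 4 treat general networks and metric games, and Section 5 concludes. Proofs of the lemmas and of Proposition 1 are in the appendix.

## 2. Formulation of Joint Adjustment and Subsidization

### 2.1. Preliminaries: Traveling Salesman Game

Let $G=(V,E)$ be a connected undirected graph on $V=N\cup\{0\}$, where $0$ is the depot and $N$ is a set of $n\ge2$ players. Let $c$ be a vector of positive edge costs. For $S\subseteq N$, let $\pi(S;c)$ be the minimum cost of a closed walk from the depot that visits all of $S$. The walk may repeat edges and pass through other vertices. A *tour* is a closed walk that visits all of $V$.

The game is *metric* if $G$ is complete and $c$ obeys the triangle inequality. In that case $\pi(S;c)$ is the usual cost of a shortest cycle through $S\cup\{0\}$.

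An allocation $\alpha\in\mathbb R^N$ is *stable* under costs $d$ if $\alpha(S)\le\pi(S;d)$ for all $S\subseteq N$.

**Definition 1.** A *$\gamma$-adjustment* of $c$, for $\gamma\ge1$, is a vector $d$ with $c\le d\le\gamma c$. The *subsidy rate* of $d$ is
$$\sigma(d)=1-\frac{\max\{\alpha(N):\alpha\text{ is stable under }d\}}{\pi(N;d)}.$$
We write $\sigma_\gamma(c)$ for the minimum of $\sigma(d)$ over all $\gamma$-adjustments.

The core under $d$ is nonempty exactly when $\sigma(d)=0$. Scaling $d$ does not change $\sigma(d)$, so the total cost can afterward be set to any positive target. Compared with the inverse optimization problem of Liu et al. (2024), we measure the largest relative change, leave the tour free, and permit a subsidy. Statements about running time assume rational input.

### 2.2. Certificates: Tariffs and Covers

**Definition 2.** A *tariff* is a pseudometric $K$ on $V$ together with *charges* $\alpha\in\mathbb R_+^N$, such that every closed sequence of vertices starting at the depot has $K$-length at least the total charge of the players it visits. The tariff is *tight* for a tour $W$ if $K(W)=\alpha(N)$.

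Nonnegative combinations of tariffs are tariffs, and they preserve tightness. For $\emptyset\ne X\subsetneq V$, the *cut tariff* $\delta_X$ equals 1 on pairs separated by $X$ and 0 on other pairs. It charges 2 to one player on the side without the depot. It is tight for $W$ when $W$ crosses the cut exactly twice. Combinations of cut tariffs are the moat packings used by Faigle et al. (1998).

Our upper bounds use Lemma 1, and our lower bounds use Lemma 2. Sums over a walk count multiplicities.

**Lemma 1.** *Let $(K,\alpha)$ be a tariff with $K\le\gamma c$ on $E$, and let $d=\max\{c,K\}$. Then $d$ is a $\gamma$-adjustment, it is metric if $c$ is, and $\alpha$ is stable under $d$. For every tour $W$, we have $\sigma(d)\le 1-\alpha(N)/d(W)$. If the tariff is tight for $W$, then*
$$\sigma(d)\le\frac{\sum_{e\in W}(c_e-K(e))^+}{K(W)}.$$

**Lemma 2.** *Suppose that closed walks $W_i$ from the depot, with weights $\lambda_i\ge0$, visit each player with total weight at least one. Then every allocation stable under $d$ satisfies $\alpha(N)\le\sum_i\lambda_i d(W_i)$.*

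We call such a weighted family a *cover*. Throughout, $M$ is a minimum spanning tree for $c$, and $M_f$ is its path between the ends of an edge $f$. Every edge of $M_f$ costs at most $c_f$.

## 3. The Tradeoff on General Networks

### 3.1. Solution Algorithm

A doubled tree edge can be charged to the players behind it, unless a cheap edge bypasses a long part of the tree. Algorithm 1 adds such bypasses to the tree. They create long cycles, of which only about one third must be doubled. The algorithm then raises prices on the other two thirds.

We use the following theorem of Edmonds and Johnson (1973). Let $O$ be an even set of vertices, and let $x\ge0$ put weight at least one on every cut with an odd number of vertices of $O$ on each side. Then one can find in polynomial time an edge set of cost at most $c^Tx$ whose odd-degree vertices are exactly $O$. Its use with $x=1/3$ is classical (see Monma et al. 1990). Counting components at each scale follows Goemans and Williamson (1995).

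Assume $\gamma\ge9$, and put $\beta=\lfloor\sqrt\gamma\rfloor$ and $\mu=\gamma-\beta-1$.

**Algorithm 1** (Adjusting the Costs of a Network)

*Step 1.* Start with $F=A=\emptyset$. While some $f\notin M$ has $c(M_f\setminus A)>\beta c_f$, add $f$ to $F$ and add $M_f$ to $A$.

*Step 2.* Find a cheapest $J\subseteq A\cup F$ with the same odd-degree vertices as $A\cup F$. Let $W$ be an Euler tour of $M\cup F$ with the edges of $J\cup(M\setminus A)$ doubled.

*Step 3.* For $0<t<\max_{e\in A}c_e$, let $\mathcal P_t$ consist of the components left when the edges of $A$ costing more than $t$ are deleted from $M$. Call $X\in\mathcal P_t$ *good* if $W$ crosses its cut exactly twice. For $e\in M$, let $X_e$ be a component of $M-e$. Define
$$K_0=\frac12\int\sum_{X\in\mathcal P_t}\delta_X\,dt,\qquad K_1=\frac12\int\sum_{\text{good }X\in\mathcal P_t}\delta_X\,dt,\qquad K_2=\sum_{e\in M\setminus A}c_e\delta_{X_e}.$$

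*Step 4.* Let $K=K_0+\mu K_1+K_2$, with charges $\alpha$. Return $W$, $\alpha$, and $d=\max\{c,K\}$.

The integrals are finite sums, and they are zero if $A=\emptyset$. We analyze the algorithm in four parts.

*Cost of the tour.* Step 1 gives $c(F)\le c(A)/\beta$. Every edge of $A\cup F$ lies on a cycle of $A\cup F$, so every cut of odd size in this graph has at least three edges. The Edmonds–Johnson theorem gives $c(J)\le c(A\cup F)/3$. Hence
$$\Delta:=c(F)+c(J)\le\frac{\beta+4}{3\beta}\,c(A).\tag{1}$$
In particular, $c(W)=2c(M\setminus A)+c(A)+\Delta\le2c(M)$.

*Size of the adjustment.* An edge of $G$ joining different members of $\mathcal P_t$ costs more than $t$. Thus $K_1\le K_0\le c$ on $E$, and both vanish on $M\setminus A$. The tariff $K_2$ equals $c$ on $M\setminus A$ and vanishes on $A\cup F$. For $f\notin M$, the stopping rule gives $K_2(f)=c(M_f\setminus A)\le\beta c_f$. Therefore $K\le\gamma c$.

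*Number of good sets.* Let $a(t)$, $f(t)$, and $j(t)$ count the edges costing more than $t$ in $A$, $F$, and $J$, respectively. The tour crosses the cuts of the $a(t)+1$ members of $\mathcal P_t$ at most $2(a(t)+f(t)+j(t))$ times in total. A member that is not good is crossed at least four times. Hence at least $a(t)-f(t)-j(t)$ members are good. Integration gives
$$K_1(W)\ge c(A)-\Delta.\tag{2}$$

*Subsidy.* The total charge of $K_0$ is at least $c(A)$. The total charges of $K_1$ and $K_2$ are $K_1(W)$ and $2c(M\setminus A)$. Moreover, $d=c$ on $M\setminus A$, and $d\le c+\mu K_1$ on $A\cup F$. Thus
$$\alpha(N)\ge2c(M\setminus A)+c(A)+\mu K_1(W)\ge d(W)-\Delta.$$
If $A=\emptyset$, no subsidy is needed. Otherwise, (1) and (2) give
$$1-\frac{\alpha(N)}{d(W)}\le\frac{\Delta}{\mu(c(A)-\Delta)}\le\frac{\beta+4}{\mu(2\beta-4)}=\frac1{2\gamma}+O(\gamma^{-3/2}).\tag{3}$$

If $\gamma\ge n$, we instead take $A=F=\emptyset$. Then $K=K_2\le nc$, and the doubled tree needs no subsidy.

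### 3.2. A Matching Lower Bound

Fix an integer $k>\gamma+1$. Join the depot to a second hub by three paths of $k$ unit edges, and let $d$ be any $\gamma$-adjustment. Let $D_i$ be the cost of path $i$, and let $m_i$ be the cost of its most expensive edge. Put
$$D=D_1+D_2+D_3,\qquad z=\min_i(D_i-2m_i)\ge k-1-\gamma>0.$$

In a tour, the edges of one path have multiplicities of equal parity, and at most one of them is unused. The hubs have even degree, so some path has even parity. An even path costs at least $2D_i-2m_i$, and an odd path costs at least $D_i$. Hence $\pi(N;d)\ge D+z$.

The three cycles with weight $1/2$ form a cover of cost $D$. The path attaining $z$ costs at most $z+2\gamma$, so $D\le2\gamma k+z+2\gamma$. By Lemma 2, $\sigma(d)\ge z/(2\gamma k+2\gamma+2z)$. Together with (3), this establishes Theorem 1.

**Theorem 1.** (i) *For every TS game and $\gamma\ge9$, Algorithm 1 finds in polynomial time a $\gamma$-adjustment with subsidy rate at most $1/(2\gamma)+O(\gamma^{-3/2})$. Its tour costs at most $2\pi(N;c)$ under the original costs. Moreover, $\sigma_\gamma(c)=0$ whenever $\gamma\ge n$.*

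(ii) *For every $\gamma\ge1$ and integer $k>\gamma+1$, some TS game with $3k-2$ players has*
$$\sigma_\gamma(c)\ge\frac{k-1-\gamma}{(2\gamma+2)k-2}.$$

Let $\mathrm{LP}(d)$ be the value of the subtour relaxation, which minimizes $d^Tx$ over vectors $x\ge0$ with weight at least 2 on every cut. Algorithm 1 uses only cut tariffs, so $\mathrm{LP}(d)\ge\alpha(N)$ by weak duality. In the lower-bound instance, the all-ones vector gives $\mathrm{LP}(d)\le D$. Corollary 1 follows.

**Corollary 1.** *As $\gamma\to\infty$,*
$$1+\frac1{2\gamma+1}\ \le\ \sup_{G,c}\ \min_{c\le d\le\gamma c}\ \frac{\pi(N;d)}{\mathrm{LP}(d)}\ \le\ 1+\frac1{2\gamma}+O(\gamma^{-3/2}).$$

**Remark 1.** The left inequality holds for all $\gamma\ge1$, and equality at $\gamma=1$ is the $4/3$ conjecture. Corollary 1 shows that the three-path example is extremal to leading order for large $\gamma$. It gives no new bound at $\gamma=1$.

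## 4. The Tradeoff for Metric Games

In a metric game, the tour can skip over vertices, and the authority can price each skip separately. We first exploit this on a path, then extend the result to all metrics, and finally prove a lower bound.

### 4.1. Tariffs on a Path

Consider a path $v_0,\dots,v_m$ with depot $v_0$. Its edge lengths are powers of two and sum to $\Lambda$. Let $D(u,v)$ be the total length of the edges between $u$ and $v$, and let $U(u,v)$ be the largest of these lengths. Fix a power of two $\beta\ge128$. A *scale* is a power of two between the smallest edge length divided by $\beta$ and the largest edge length.

For a scale $h$, the *$h$-clusters* are the subpaths left after deleting all edges of length at least $h$. An $h$-cluster is *small* if its length is at most $\beta h$, and *large* otherwise. A *gate of scale $h$* consists of four consecutive small $h$-clusters, none containing $v_0$ or $v_m$.

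Process the scales in decreasing order. At each scale, keep selecting gates that share no vertex with those already selected, until none remains. The clusters of selected gates are called *stones*. The stones and the remaining single vertices partition the path into *atoms* $A_0=\{v_0\},A_1,\dots,A_q=\{v_m\}$. A path edge between two atoms is a *link*.

Let $W$ go from $v_0$ to $v_m$ through the vertices of the even-numbered atoms in increasing order. It returns through those of the odd-numbered atoms in decreasing order. Every path edge is spanned by exactly two steps of $W$. A step between atoms spans at most two links and skips at most one atom.

An *$h$-stretch* is a maximal run of consecutive edges, none of which has both ends in one selected gate of scale at least $h$. The selection rule has the following consequence.

> $(\ast)$ If $t\ge h$, then any five edges of length at least $t$ in one $h$-stretch enclose a large $t$-cluster.

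Indeed, they enclose four consecutive $t$-clusters. If these were all small, they would form a gate of scale $t$ that could still have been selected.

Cut tariffs pay for the stones. To pay for the links, we use an auxiliary graph in which each gate becomes a hexagon. Given $b_1,\dots,b_s\in\{0,\dots,4\}$, join $s$ *segments* in series, starting at a vertex $o$. Segment $i$ is a path of $b_i$ unit edges followed by two parallel *sides*, each made of three edges of length 4. Give each of the four inner vertices of these sides the charge $6+b_i/2$.

**Lemma 3.** *With depot $o$, these charges and the shortest-path distance truncated at 96 form a tariff.*

The truncation is what matters: one bounded tariff pays for arbitrarily many links. For scales $h\le g$, call a link of length $g$ *$h$-crowded* if it lies in an $h$-stretch with at least five links of length $g$.

**Lemma 4.** *For scales $h\le g$, there is a tariff $K_{g,h}\le100$ that is tight for $W$ and vanishes on pairs with $U<h$. It is at least 1 on every step spanning a link of length $g$ that is not $h$-crowded.*

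By $(\ast)$, crowded links are separated by large clusters, so there are few of them. This leads to Proposition 1.

**Proposition 1.** *Each of the following holds for some tariff $K$ that is tight for $W$ and satisfies $K\le O(\beta)U$.*

(i) *If $m\le\beta^3$, then $K(e)\ge D(e)$ on every step $e$ of $W$.*

(ii) *For some $\xi=O(\Lambda\log(m\beta)/\beta)$,*
$$\sum_{e\in W}(D(e)-K(e))^+\le4\xi\qquad\text{and}\qquad K(W)\ge\beta(\Lambda-\xi).$$

### 4.2. From Paths to All Metric Games

Root $M$ at the depot and round its edge costs up to powers of two. Partition its edges into downward paths as in Sleator and Tarjan (1983). A path entering a vertex continues to a child with the largest subtree, and every other edge starts a new path.

Let $s(P)$ be the number of vertices below the first edge of a path $P$. Then $P$ has at most $s(P)$ edges. Along any route down from the root, $s(P)$ at least halves at each change of path.

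Apply Proposition 1 to each $P$, with its top vertex as depot and with a parameter $\beta_P$, to obtain $W_P$ and $K_P$. Extend $K_P$ to $V$ by mapping each vertex to the vertex of $P$ nearest to it in $M$. The depot maps to the top of $P$, so the extension is a tariff. It vanishes on the steps of $W_{P'}$ for $P'\ne P$.

The walks $W_P$ combine into a tour $W$ with $c(W)\le2c(M)$, and $K=\sum_PK_P$ is tight for $W$. The triangle inequality gives $c\le D$ on each $P$. For any pair $f$, all rounded edges of $M_f$ have length at most $2c_f$. Therefore
$$K(f)\le O(c_f)\sum_{P\text{ sharing an edge with }M_f}\beta_P.\tag{4}$$

First, let $\beta_P$ be the least power of two that is at least $\max\{128,s(P)^{1/3}\}$, and use part (i). The sum in (4) is bounded by two geometric series and is $O(n^{1/3})$. Lemma 1 gives subsidy rate zero.

Next, suppose that $C_1\log^2n\le\gamma\le n$ for a large constant $C_1$. The sum in (4) has $O(\log n)$ terms, so a common value $\beta_P=\beta=\Theta(\gamma/\log n)$ gives $K\le\gamma c$. Use part (ii). The quantities $\xi$ sum to an $O(\log n/\beta)$ fraction of the rounded tree length, and this fraction is at most $1/2$. Lemma 1 gives subsidy rate $O(\log n/\beta^2)=O(\gamma^{-2}\log^3n)$. Outside this range of $\gamma$, the same bound is trivial or follows from Theorem 1. We obtain Theorem 2.

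**Theorem 2.** *For every metric TS game, one can find in polynomial time*

(i) *a metric $O(n^{1/3})$-adjustment, an optimal tour under it, and an allocation in its core; and*

(ii) *for each $\gamma\ge1$, a metric $\gamma$-adjustment with subsidy rate $O(\gamma^{-2}\log^3n)$.*

### 4.3. A Lower Bound in the Plane

We replace the vertices of the three-path example by blocks. Each block is too long to skip cheaply, and it has so many parallel routes that a coalition can cross it with either parity. The latter property is a probabilistic analogue of the collapsible graphs of Catlin (1988).

**4.3.1. The Instance.** Let $\gamma$ be a positive integer and let $a$ be a large integer constant. Constants in $O(\cdot)$ are independent of $a$ and $\gamma$ until $a$ is fixed. Put
$$k=g=a\gamma,\qquad L=a^2\gamma^2,\qquad\eta=1/(\gamma L).$$

- A *strand* is a path of length 1. Its inner vertices lie at distance $(1-\eta)^j/2$ from either end, for $j=0,1,\dots$, up to the first such distance that is at most $\eta$. The *depth* of a vertex is its distance from the nearer end.
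- A *cell* consists of two *junctions* joined by seven strands.
- A *branch* consists of $k+1$ chains of $L$ cells. Consecutive chains are joined by an edge of length $g$, called a *gap*.

Take three branches, identify their first junctions to form the depot, and identify their last junctions. Let $c$ be the shortest-path metric of this graph. The graph has total length $O(kL)$.

Deleting the gaps leaves two *hub blocks* and $3(k-1)$ *inner blocks*. Different blocks are at distance at least $g$. Blocks not joined by a gap are at distance at least $L$, and we call an edge between such blocks *long*.

Let $d$ be any $\gamma$-adjustment. Replacing $d$ by its shortest-path metric preserves both the game and the bounds $c\le d\le\gamma c$. We may therefore take an optimal tour $T$ that is a Hamiltonian cycle. It satisfies $c(T)\le d(T)=O(\gamma kL)$. We construct a cover that is cheaper by $kg/8$.

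**4.3.2. Inside a Block.** We first add a few short edges to $T$.

**Lemma 5.** *There is a set $J$ of strand edges with $d(J)=O(\gamma k)$ such that the vertices of each strand are connected by its edges in $J$ and the edges of $T$ between its inner vertices.*

For a block $B$, let $H_B$ consist of the edges of $T$ inside $B$ and two copies of each edge of $J$ inside $B$. This multigraph is connected and spans $B$.

**Lemma 6.** *Let $\tau$ edges of $T$ leave $B$. Let $Q$ be a list of an even number of vertices of $B$, and let $2/7\le\rho\le6/7$. There is a random connected multigraph $Y$ on a subset of $B$ such that:*

(i) *$Y$ contains $Q$ and all junctions of $B$, and its odd-degree vertices are those listed an odd number of times;*

(ii) *$Y$ contains each vertex of $B$ with probability at least $\rho$; and*

(iii) *$\mathbb E\,d(Y)\le\rho\,d(H_B)+\gamma(\tau+|Q|)$.*

**4.3.3. Between Blocks.** Now regard the blocks as vertices. The edges of $T$ between blocks form a connected multigraph $I$ with even degrees.

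For each gap, choose one edge of $I$ joining its two blocks. If there is none, choose the gap itself and call it *new*. Let $\Theta_i$ be the chosen edges on branch $i$, let $\Theta$ be their union, and put $R=I\mathbin\triangle\Theta$.

Only the two hubs have odd degree in $R$, so they lie in one component $F_0$. Let $F_1$ be the union of the other components that meet at least two branches, and put $F=F_0\cup F_1$. Each remaining component lies within the inner blocks of one branch $i$. Let $Z_i$ be the union of those on branch $i$. Then
$$\bigcup_i(\Theta_i\mathbin\triangle Z_i)=I\mathbin\triangle F.\tag{5}$$

Restoring the new edges of $Z_i$ would connect all blocks of branch $i$ in $\Theta_i\mathbin\triangle Z_i$. Add two copies of each edge in a minimal set of them that does so. The result $C_i$ is connected and has odd degree exactly at the hubs.

Let $m_1$ count the new edges in $F$, let $m_2$ count the edges just doubled, and let $\lambda$ count the long edges in $F$.

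**Lemma 7.** *We have $m_1\le2\lambda+3$ and $m_2\le2\lambda$.*

Put $\Phi=d(F\cap I)$. Then $\lambda\le\Phi/L$ and $|F\cap I|\le\Phi/g$. Since $F_0$ joins the hubs, which are separated by $k$ gaps, we also have $\Phi+m_1g\ge kg$. For large $a$, Lemma 7 now gives
$$\Phi\ge kg/2,\qquad\gamma g(m_1+m_2)+\gamma k+\gamma|F\cap I|=O(\Phi/a).\tag{6}$$

**4.3.4. The Cover.** Consider the following nine multigraphs on the blocks:

- $C_i+C_j$, with weight $1/4$, for each pair $i<j$;
- $C_i+C_j+F_1$, with weight $1/6$, for each pair $i<j$;
- $C_i+F_0$, with weight $1/6$, for each $i$.

Each is connected, has even degrees, and contains both hubs. Each $C_i$ is used with total weight 1, and each of $F_0$ and $F_1$ with total weight $1/2$. We turn these multigraphs into closed walks by filling in the blocks they visit.

A block $B$ outside $F$ is visited with total weight 1. By (5), the edges at $B$ in each visit are the edges of $T$ leaving $B$, together with some doubled edges. Fill it with $H_B$.

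A block in $F$ is visited with total weight $w=7/4$ if it is a hub, $w=4/3$ if it is another block of $F_0$, and $w=7/6$ if it is in $F_1$. Fill it using Lemma 6, with $\rho=1/w$ and with $Q$ listing the ends in that block of the edges used. All these edges belong to $\Theta\cup F$, and each is used at most twice.

The resulting multigraphs are connected and Eulerian, and they contain the depot. Multiplying weights by probabilities gives a cover. By (5), (6), and Lemma 5, its cost is at most
$$d(T)-\frac\Phi2+2d(J)+2\gamma g(m_1+m_2)+O(\gamma)\bigl(k+|F\cap I|\bigr)=d(T)-\frac\Phi2+O(\Phi/a).$$
Fix $a$ so large that this is at most $d(T)-\Phi/4\le d(T)-kg/8$. Lemma 2 gives
$$\sigma(d)\ge\frac{kg/8}{O(\gamma kL)}=\Omega(\gamma^{-2}).$$
The number of vertices is $O(kL\eta^{-1}\log\eta^{-1})=O(\gamma^6\log2\gamma)$.

**Lemma 8.** *The vertices can be placed in the plane so that their Euclidean distances lie between $c$ and $\kappa c$, for an absolute constant $\kappa$.*

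A $\gamma$-adjustment of these Euclidean distances is a $\lceil\kappa\gamma\rceil$-adjustment of $c$. Using the instance for $\lceil\kappa\gamma\rceil$, we obtain Theorem 3.

**Theorem 3.** *For every $\gamma\ge1$, there is a set of $O(\gamma^6\log2\gamma)$ points in the Euclidean plane whose TS game has $\sigma_\gamma(c)=\Omega(\gamma^{-2})$. Consequently, for large $n$, some Euclidean game with at most $n$ players needs a factor $\Omega((n/\log n)^{1/6})$ to obtain a nonempty core.*

**Remark 2.** Theorem 3 uses the closed-walk definition of the game. If coalitions are restricted to cycles through exactly their own members and the depot, it applies to all adjustments that preserve the triangle inequality.

## 5. Conclusion

Bounded cost adjustment cannot always replace a subsidy in the TS game, but it can make the subsidy rate arbitrarily small, independently of the number of players. On general networks, the worst-case rate is asymptotic to $1/(2\gamma)$. On metric games with enough players, it is $\gamma^{-2}$ up to a factor $O(\log^3n)$.

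This behavior is not shared by all integer minimization games. Consider two facilities of capacity $u$ and opening cost 1, with $u+1$ unit-demand clients and negligible service costs. After any adjustment, every coalition of $u$ clients can use the cheaper facility alone, whereas the grand coalition needs both. The subsidy rate therefore stays at least $1/2-o(1)$ as $u$ grows, for every fixed $\gamma$.

Three questions remain open. First, we have not determined the exponent, between $1/6$ and $1/3$, for exact stabilization of metric games. Second, we do not know whether the logarithms in Theorem 2 are needed. Third, the lower bound in Corollary 1 may be exact for every $\gamma$, which would extend the $4/3$ conjecture.

## Appendix. Proofs

**Proof of Lemma 1.** The maximum of a metric and a pseudometric is a metric. Since $d\ge K$ and $\alpha\ge0$, every closed walk from the depot through $S$ costs at least $\alpha(S)$. The first bound follows from $\pi(N;d)\le d(W)$. The second follows from $d(W)=K(W)+\sum_{e\in W}(c_e-K(e))^+$. ∎

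**Proof of Lemma 2.** The function $\pi(\cdot;d)$ is monotone, so the positive part $\alpha^+$ of a stable allocation is stable. If $W_i$ visits the players $S_i$, then
$$\alpha(N)\le\alpha^+(N)\le\sum_i\lambda_i\alpha^+(S_i)\le\sum_i\lambda_id(W_i).\qquad∎$$

**Proof of Lemma 3.** In a closed sequence from $o$, replace each step of distance below 96 by a shortest path. If $j\ge1$ steps remain, each costs 96, and they split the cyclic sequence into $j$ walks. It therefore suffices to prove two claims: a closed walk from $o$ collects at most its length, and any walk collects at most its length plus 96.

Consider a segment $i$ whose left end the walk visits and whose interior contains neither end of the walk. Interior vertices have even degree, so on each side the three multiplicities have the same parity. An odd side costs at least 12. An even side costs at least 8 for each visited inner vertex, which pays that vertex's charge.

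If exactly one side is odd, all $b_i$ unit edges are odd. Together with the odd side they cost at least $12+b_i$, which pays its two charges. If both sides are odd, the unit edges are even, and they are used because they connect the left end to the sides. The cost is then at least $24+2b_i$, which pays all four charges. Thus the segment pays for itself.

For a closed walk from $o$, this applies to every segment in which a charge is collected. For any other walk, it applies to all such segments except the leftmost one and the at most two containing an end. Each segment has total charge at most 32. ∎

**Proof of Lemma 4.** Let $G_1,\dots,G_s$ be the selected gates of scale at least $h$, in path order. Mark the links of length $g$ that are not $h$-crowded. Let $b_i\le4$ count the marked links in the stretch just before $G_i$.

Map the path to the auxiliary graph as follows.

- A vertex before $G_i$, and after $G_{i-1}$ if $i>1$, goes to distance $j$ from the left end of segment $i$. Here $j$ counts the marked links of that stretch to its left.
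- The first and third stones of $G_i$ go, in order, to the inner vertices of one side. The second and fourth go to those of the other side.
- Vertices after $G_s$ go to the right end of the graph.

Pull back the tariff of Lemma 3, assigning each charge to one vertex of the corresponding stone. Each half of $W$ maps monotonically onto a subsequence of a shortest path between the two ends. Its total image therefore has length at most $\sum_i(2b_i+24)$, which is the total charge. Hence the tariff is tight.

Add a unit cut tariff at each of the at most four marked links in the last stretch. If $s=0$, use only these cuts. The sum is tight and at most 100. It separates consecutive vertices only across marked links or edges bounding a stone of some $G_i$, all of which have length at least $h$.

Finally, consider a step spanning a marked link. If it has an end in some $G_i$, its ends have different images, because each stone has its own image. Otherwise, it stays in one stretch and either changes $j$ or crosses an added cut. In every case it receives at least 1. ∎

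**Proof of Proposition 1.** Let $K^0$ be the sum of $\beta t\,\delta_X$ over all scales $t$ and all $t$-clusters $X$ contained in a stone of scale at least $t$. The tour visits each such $X$ consecutively, so $K^0$ is tight. A pair is separated only at scales $t\le U$, and by at most two clusters at each scale. Thus $K^0\le4\beta U$.

A step of length $t$ inside a stone receives at least $\beta t$. A step skipping a stone of scale $h$ has an end in another stone of the same gate. It receives at least $\beta h$, which is at least the length of the skipped stone.

To count the $h$-crowded links of length $g$, divide those in each stretch into disjoint groups of five consecutive links, leaving at most four over. Their number is at most nine times the number of groups. By $(\ast)$, each group encloses its own large $g$-cluster.

(i) For each edge length $g$, take $h=g/\beta$. Let $Z$ be a large $g$-cluster enclosed by a group, and let $z>\beta g$ be its length. For $h\le t<g$, let $n_t$ count its edges of length at least $t$. By $(\ast)$,
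$$\lfloor(n_t-1)/4\rfloor\le z/(\beta t),\qquad\text{so}\qquad n_t\le8z/(\beta t).$$
The edges of $Z$ of length at least $h$ therefore have total length at most $8z(\log_2\beta)/\beta\le z/2$. The remaining edges are shorter than $g/\beta$, so there are at least $\beta^2/2$ of them. Since $m\le\beta^3$, there are at most $2\beta$ groups and at most $18\beta$ crowded links of length $g$.

Let $K'_g$ be the sum of the unit cut tariffs at these links, and put
$$K=3\Bigl(K^0+\sum_g g\,\bigl(K_{g,g/\beta}+K'_g\bigr)\Bigr).$$
For a given pair, $K_{g,g/\beta}$ contributes only if $g\le\beta U$, and $K'_g$ only if $g\le U$. Summing the geometric series gives $K\le O(\beta)U$. On a step between atoms, $K/3$ is at least the length of each spanned link and of the skipped atom. Hence $K\ge D$ on all steps.

(ii) Put $K=3(K^0+\sum_g\beta gK_{g,g})$. Again $K\le O(\beta)U$. Let $\xi$ be the total length, over all $g$, of the $g$-crowded links of length $g$.

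For each $g$ there are at most $\Lambda/(\beta g)$ groups, so each $g$ contributes at most $9\Lambda/\beta$ to $\xi$. Edges shorter than $\Lambda/(m\beta)$ contribute at most $\Lambda/\beta$ in total. There are at most $1+\log_2(m\beta)$ other lengths. This proves the bound on $\xi$.

A step can have $D>K$ only if its longest link is crowded, and the deficit is then at most twice that link's length. Each link is spanned twice, so the total deficit is at most $4\xi$. Every edge inside a stone and every uncrowded link contributes at least $\beta$ times its length to $K(W)$. Hence $K(W)\ge\beta(\Lambda-\xi)$. ∎

**Proof of Lemma 5.** Restrict $T$ to the inner vertices of a strand. In each component, take a vertex of least depth and add its strand edge toward a nearest junction. By induction on depth, every inner vertex is now connected to a junction. At most one more strand edge connects the two junctions.

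This last edge and the two end edges each have length at most $\eta$. Any other added edge has length $\eta t$, where $t$ is the least depth in its component. Some edge of $T$ leaves that component for a vertex that is not an inner vertex of the strand, and this edge has length at least $t$. Each edge of $T$ is counted at most twice. There are $O(kL)$ strands, so
$$d(J)\le\gamma\bigl(O(\eta kL)+2\eta\,c(T)\bigr)=O(\gamma k).\qquad∎$$

**Proof of Lemma 6.** For each edge of $T$ leaving $B$ at a nonjunction, add to $H_B$ an edge from that vertex to a nearest junction. This costs at most $\gamma\tau$ and makes all nonjunction degrees even.

By Lemma 5, we can choose a path across each strand, and these paths are edge-disjoint. Call them *designated*. The other edges decompose into paths between junctions and cycles. Since the multigraph is connected, we can splice the cycles one at a time into trails that they meet. This partitions all edges into trails with ends at junctions, including seven designated trails across each cell.

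Select each undesignated trail with probability $\rho$. For each entry of $Q$ that is not a junction, add an edge to a nearest junction. All nonjunctions now have the required parity, and an even number of junctions have the wrong parity. The cells form a tree on the junctions. We can thus assign each cell a parity so that adding that many crossings, modulo 2, corrects all junctions.

For each cell, choose a random integer in $\{1,\dots,7\}$ with the assigned parity and with mean $7\rho$. This is possible because $2\le7\rho\le6$. Select that many designated trails uniformly at random.

Every cell is crossed, so the selected multigraph is connected and satisfies (i). Every trail is selected with probability $\rho$, which gives (ii) and (iii). ∎

**Proof of Lemma 7.** Start at the far end of a new edge in $F$ and move along its branch away from the depot. Stop at the first block that is a hub or meets a long edge of $I$.

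Before we stop, all edges of $I$ leaving the blocks reached so far join the two blocks at the next gap. Their number is even and positive. Thus that gap is not new, and an edge of $R$ crosses it. We therefore stay in $F$ and pass no other new edge.

It follows that different new edges on a branch have different stopping blocks. At most three new edges stop at a hub. Every other stopping block meets a long edge of $F$. Hence $m_1\le2\lambda+3$.

The two hubs lie in the same component of $\Theta_i\mathbin\triangle Z_i$. Thus $m_2$ counts the other components, over all three branches. Each of these is left by some edge of $I$, which belongs to $F$ by (5). If that edge were not long, the chosen edge at its gap would lie in $I\cap\Theta$. It would then lie in $\Theta_i\mathbin\triangle Z_i$ and leave the component, which is impossible. Each long edge is counted at most twice, so $m_2\le2\lambda$. ∎

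**Proof of Lemma 8.** Number the branches $i=0,1,2$ and the strands of each cell $j=0,\dots,6$. For a vertex, let $s$ be its distance from the depot, $h$ its distance from the nearer end of its branch, and $t$ its depth. Then $t\le h$, and both are 1-Lipschitz functions of $s$. Place the vertex at
$$(s,y)=(s,\ 7ih+jt).$$
This map is well defined, because $h=0$ at the ends of the branches and $t=0$ at junctions. It stretches each edge, and hence each distance, by at most an absolute constant.

Conversely, consider two vertices with coordinate differences $\Delta s$ and $\Delta y$, and let $h$ and $t$ refer to the first. If they lie on different branches, then $c\le|\Delta s|+2h$ and $|\Delta y|\ge h-20|\Delta s|$. If they lie on different strands of one cell, then $c\le|\Delta s|+2t$ and $|\Delta y|\ge t-20|\Delta s|$. In all other cases, $c=|\Delta s|$. Thus $c\le41|\Delta s|+2|\Delta y|$, and rescaling completes the proof. ∎

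## References

Angelidakis H (2018) Shortest path queries, graph partitioning and covering problems in worst and beyond worst case settings. arXiv:1807.09389.

Bachrach Y, Elkind E, Malizia E, Meir R, Pasechnik D, Rosenschein JS, Rothe J, Zuckerman M (2018) Bounds on the cost of stabilizing a cooperative game. *J. Artificial Intelligence Res.* 63:987–1023.

Bilu Y, Linial N (2012) Are stable instances easy? *Combin. Probab. Comput.* 21(5):643–660.

Caprara A, Letchford AN (2010) New techniques for cost sharing in combinatorial optimization games. *Math. Programming* 124:93–118.

Catlin PA (1988) A reduction method to find spanning Eulerian subgraphs. *J. Graph Theory* 12(1):29–44.

Chandrasekaran K, Gottschalk C, Könemann J, Peis B, Schmand D, Wierz A (2019) Additive stabilizers for unstable graphs. *Discrete Optim.* 31:56–78.

Edmonds J, Johnson EL (1973) Matching, Euler tours and the Chinese postman. *Math. Programming* 5:88–124.

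Faigle U, Fekete SP, Hochstättler W, Kern W (1998) On approximately fair cost allocation in Euclidean TSP games. *OR Spektrum* 20:29–37.

García-Segador P, Grabisch M, Laplace Mermoud D, Miranda P (2026) On the closest balanced game. arXiv:2601.15318.

Goemans MX, Williamson DP (1995) A general approximation technique for constrained forest problems. *SIAM J. Comput.* 24(2):296–317.

Gupta S, Sohrabi M, Tunçel L (2026) Approximating graphic TSP by $b$-matchings. arXiv:2611.13585.

Karlin AR, Klein N, Oveis Gharan S (2022) A (slightly) improved bound on the integrality gap of the subtour LP for TSP. *Proc. 63rd IEEE Sympos. Foundations Comput. Sci.*

Liu L, Qi X, Xu Z (2018) Simultaneous penalization and subsidization for stabilizing grand cooperation. *Oper. Res.* 66(5):1362–1375.

Liu L, Qi X, Xu Z (2024) Stabilizing grand cooperation via cost adjustment: An inverse optimization approach. *INFORMS J. Comput.* 36(2):635–656.

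Makarychev K, Makarychev Y (2020) Certified algorithms: Worst-case analysis and beyond. *Proc. 11th Innovations Theoret. Comput. Sci. Conf.*

Monma CL, Munson BS, Pulleyblank WR (1990) Minimum-weight two-connected spanning networks. *Math. Programming* 46:153–171.

Potters JAM, Curiel IJ, Tijs SH (1992) Traveling salesman games. *Math. Programming* 53:199–211.

Sleator DD, Tarjan RE (1983) A data structure for dynamic trees. *J. Comput. System Sci.* 26(3):362–391.

Tamir A (1989) On the core of a traveling salesman cost allocation game. *Oper. Res. Lett.* 8(1):31–34.

Wolsey LA (1980) Heuristic analysis, linear programming and branch and bound. *Math. Programming Study* 13:121–134.
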